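\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ex}{Ex}

\title{Dual Averaging With Memory and Optimal Rates for\\
Learning Nash Equilibria in Continuous Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

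\begin{document}
\maketitle

\begin{abstract}
We consider repeated play of an unknown zero-sum game on compact metric spaces. After each round, a player sees only its own payoff function against the pure action that the opponent has just taken. Balandat, Krichene, Tomlin and Bayen showed that Dual Averaging drives the empirical distributions of play to the set of Nash equilibria. For $\alpha$-H\"older payoffs on $Q$-regular spaces, their bounds give a duality gap of order $\sqrt{\log t/t}$. We show that the optimal rate, up to logarithmic factors, is $t^{-\min\{1,\,1/2+\alpha/Q\}}$, which is polynomially faster for every $\alpha$ and $Q$. Our strategies use the same feedback, attain this rate at all times, and keep regret $O(\sqrt{t\log t})$ against arbitrary opponents. No convexity is needed. The matching lower bound holds even for players who know the game. Both bounds follow from general results stated in terms of covering radii. The construction rests on a variant of Dual Averaging on reflexive Banach spaces whose regret bound controls the movement of the iterates on all time scales.
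\end{abstract}

\section{Introduction}

No-regret learning explains how players who do not know a game can nevertheless come to play it well. In a finite zero-sum game, the duality gap of the empirical distributions of play equals the sum of the two time-averaged regrets, so it vanishes under Hannan-consistent play \citep{CBL}. \citet{BKTB} carried this picture over to continuous games on compact metric spaces, without any convexity. They analyzed Dual Averaging on reflexive Banach spaces, derived regret $O(\sqrt{t\log t})$ for $\alpha$-H\"older rewards on a $Q$-regular space, and proved that sampling actions from the iterates makes empirical play converge to the set of Nash equilibria. The resulting gap is $O(\sqrt{\log t/t})$. They also proved that an adversary can force regret of order $\sqrt t$.

That lower bound does not apply to two learners who face each other. How fast, then, can their empirical play approach equilibrium? In this paper we settle the question up to logarithmic factors, in the information structure of \citet{BKTB}. The optimal duality gap after $t$ rounds is
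\[
\widetilde\Theta\bigl(t^{-\min\{1,\;1/2+\alpha/Q\}}\bigr).
\]
For Lipschitz payoffs the rate is thus $1/t$ in dimensions one and two, and $t^{-1/2-1/Q}$ in higher dimensions. One pair of strategies attains it for all $t$, almost surely and in expectation. Each of them retains regret $O(\sqrt{t\log t})$ against any opponent. Our main result, Theorem~\ref{thm:main}, is stated for arbitrary compact metric spaces and does not require a regular measure.

Rates near $1/t$ are well known for finite games in which players observe \emph{expected} payoffs against the opponent's mixed strategy \citep{DDK,RS,SALS}; see \citet{Tsu} for a recent minimax analysis. Those results concern averages of mixed strategies, and the feedback they use is not available here. \citet{FLLST} allow realized feedback, but their fast rates are for a multiplicatively relaxed regret. On non-convex domains, \citet{HMMR} extend Dual Averaging to imperfect feedback, and \citet{SN} reach accuracy $t^{-1/2}$ from $t$ sampled best responses. We know of no earlier rate polynomially faster than $t^{-1/2}$ for empirical play in general H\"older games. The work closest to ours in method is variance reduction for matrix games. \citet{CJST} solve an $N\times N$ game to accuracy $\varepsilon$ in time $\widetilde O(N^2+N^{3/2}/\varepsilon)$ by sampling from the difference of two strategies; see also \citet{AM}. Their solver is centralized and may inspect any row. In our setting a row is revealed only by being played, and it then stays in the empirical distribution whether or not it was a good action.

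Our players run Dual Averaging internally and use their actual plays to convey estimates of expected payoffs to each other. Three ingredients make this affordable. First, a memory kernel in the update bounds the movement of the iterates on every time scale. It is a multiscale form of the pull towards a snapshot used by \citet{AM}, and we pair it with nested snapshots in the spirit of \citet{ZXG}. Second, we estimate the difference of two mixed strategies by sampling from their \emph{average}. This builds on stratified sampling along a space-filling curve \citep{HO}, which attains the classical integration rate of \citet{Bak}. Third, later plays cancel the sampling noise of earlier ones, so that the guarantee holds at every round.

The two strategies are designed jointly, and they pass numbers of $O(\log t)$ bits through the order in which actions are played. Signalling through play is an established device in uncoupled dynamics \citep{HM,CSF}, and our version relies on the feedback being exact. We have not optimized the logarithmic factors or the running time. If the two action sets have different dimensions, our upper bound involves the larger one and our lower bound the smaller one, and we leave that case open.

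Section~\ref{sec:DA} analyzes Dual Averaging with memory. Section~\ref{sec:metric} develops the sampling tools on a single metric space. Section~\ref{sec:games} defines the strategies and states the upper and lower bounds, and Section~\ref{sec:examples} gives examples. Proofs are collected in Appendix~\ref{app:proofs}. The letter $C$ denotes an absolute constant that may change from line to line, while $C_0,C_1,C_2$ are fixed, sufficiently large absolute constants.

\section{Regret Minimization With Memory on Reflexive Banach Spaces}
\label{sec:DA}

\subsection{Preliminaries}

Let $X$ be a reflexive Banach space. By a \emph{regularizer} we mean a proper convex function $h:X\to(-\infty,\infty]$ such that, for every $\theta\in X^*$, the supremum $h^*(\theta)=\sup_x\ip{\theta}{x}-h(x)$ is attained at a unique point. Following \citet{BKTB}, we denote this point by $Dh^*(\theta)$ and write $\underline h=\inf h$. The \emph{Fenchel coupling} \citep{MS} is
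\[
F(x,\theta)=h(x)+h^*(\theta)-\ip{\theta}{x}.
\]
It is nonnegative and convex in $x$, and $F(x,0)=h(x)-\underline h$.

\subsection{Dual Averaging With Memory}

Let $g_1,g_2,\dotsc\in X^*$ be reward vectors. With a constant learning rate $\eta$, ordinary Dual Averaging updates $\theta_k=\theta_{k-1}+\eta g_{k-1}$. We replace $\theta_{k-1}$ by a heavy-tailed average of all earlier states, and we add the optimistic correction of \citet{RS}. Let $\kappa_j=1/(j(j+1))$, so that $\sum_{j\ge1}\kappa_j=1$. Set $\theta_k=g_k=0$ and $x_k=Dh^*(0)$ for $k\le0$, and for $k\ge1$ let
\begin{equation}
\label{eq:DA}
\theta_k=\sum_{j\ge1}\kappa_j\theta_{k-j}+\eta\,(2g_{k-1}-g_{k-2}),\qquad x_k=Dh^*(\theta_k).
\end{equation}

\begin{theorem}[Regret of Dual Averaging With Memory]
\label{thm:DA}
Let $w_k=g_k-g_{k-1}$ and $\Ecal_K=\sum_{k=1}^K\sum_{j\ge1}\kappa_jF(x_k,\theta_{k-j})$. Under \eqref{eq:DA}, for every $K\ge1$ and every $x$ with $h(x)<\infty$,
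\begin{equation}
\label{eq:DAbound}
\sum_{k=1}^K\ip{g_k}{x-x_k}\le\frac{(1+\log K)(h(x)-\underline h)-\Ecal_K}{\eta}
+\ip{w_K}{x-x_K}+\sum_{k=1}^{K-1}\ip{w_k}{x_{k+1}-x_k}.
\end{equation}
\end{theorem}

The usual optimistic bound has a negative term for consecutive iterates only. At the price of a logarithm, $\Ecal_K$ involves all pairs of iterates. It will absorb estimation errors that persist over windows of any length.

\section{Low-Variance Sampling on Compact Metric Spaces}
\label{sec:metric}

Let $(S,d)$ be compact, and let $e_k(S)$ be the least radius for which $k$ closed balls cover $S$. A \emph{test function} is a $1$-Lipschitz function $f:S\to[-1,1]$. Throughout this section we fix $n=2^L$ with $L\ge1$, a finite set $A\subset S$, and numbers
\[
\Lambda\ge\log(3n|A|),\qquad \Gamma\ge\max\Bigl\{1,\ \max_{k\le n}\sqrt k\,\min\{1,e_k(S)\}\Bigr\},\qquad G=20\sqrt L\,\Gamma .
\]
Note that $L+1\le2\Lambda$. We call an event \emph{negligible} if its probability is at most $Ce^{-10\Lambda}$.

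\subsection{An Ordering and a Regularizer}

\begin{lemma}
\label{lem:order}
There are a total order on $A$ and a nondecreasing map $\xi:A\to[0,1)$ such that every test function satisfies
\begin{equation}
\label{eq:curve}
|f(s)-f(s')|^2\le G^2\bigl(|\xi(s)-\xi(s')|+1/n\bigr)\qquad\text{for all }s,s'\in A.
\end{equation}
\end{lemma}

For $0\le\ell\le L$, let $\Ccal_\ell$ consist of the nonempty sets $\xi^{-1}([j2^{-\ell},(j+1)2^{-\ell}))$, and let $\Ccal_{L+1}$ consist of the singletons. We call these the \emph{cells of level $\ell$}. A cell $v$ of level $\ell\ge1$ lies in a unique cell $\hat v$ of level $\ell-1$. On the probability vectors over $A$, define
\begin{equation}
\label{eq:h}
h(x)=\sum_{s\in A}x(s)\log x(s)-\sum_{\ell=1}^L2^{-\ell}\sum_{v\in\Ccal_\ell}\log x(v),
\end{equation}
with $h=+\infty$ elsewhere. For strictly positive probability vectors $a,b$, let
\[
\varrho(a,b)^2=\|a-b\|_1^2+\sum_{\ell=1}^L2^{-\ell}\sum_{v\in\Ccal_\ell}\Bigl(\frac{a(v)-b(v)}{a(v)+b(v)}\Bigr)^2 .
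\]
Logarithmic barriers are a familiar way to stabilize small probabilities in bandit problems \citep{BCL,WL}. Here they control relative changes in the mass of cells that are rarely played.

\begin{lemma}
\label{lem:reg}
The function $\varrho$ is a metric, $h$ is a regularizer, and $Dh^*(\theta)$ is strictly positive. For strictly positive $a$ we have $\varrho(a,Dh^*(\theta))^2\le2F(a,\theta)$. For $s\in A$, the vector $z_s=(1-\frac1n)\delta_s+\frac1n\mathrm{Unif}(A)$ satisfies $h(z_s)-\underline h\le2\Lambda^2$.
\end{lemma}

\subsection{Balanced Sequences}

A \emph{dyadic interval} is a set $\{jm+1,\dots,(j+1)m\}$, where $j\ge0$ and $m$ is a power of two. For a bounded measurable $\Phi:[0,1)\to\Rbb$, let
\[
\Vcal_m(\Phi)=\sum_{j=1}^m\osc\bigl(\Phi,[\tfrac{j-1}m,\tfrac jm)\bigr)^2,
\]
where $\osc$ is the supremum minus the infimum. We call the intervals $[\frac{j-1}m,\frac jm)$ \emph{strata}.

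\begin{definition}[Balanced Sequence]
A balanced sequence of length one is a uniform point of $[0,1)$. To obtain one of length $2m$, take independent balanced sequences $U',U''$ of length $m$. For each $j\le m$, let $(U_{2j-1},U_{2j})$ be the two numbers $U'_j/2$ and $(1+U''_j)/2$, ordered by an independent fair coin.
\end{definition}

This is a variant of the scrambling of \citet{Owen}. Part (ii) below is the analogue of an inequality of \citet{CLL} for uniform permutations.

\begin{lemma}
\label{lem:balanced}
Let $(U_j)$ be a balanced sequence.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $I$ is a dyadic interval of $m$ indices, then the values $(U_j)_{j\in I}$, once sorted, are independent and uniform on the $m$ strata. Hence $\sum_{j\in I}\Phi(U_j)-m\int_0^1\Phi$ is sub-Gaussian with variance proxy $\Vcal_m(\Phi)$.
\item For measurable $\phi_j\ge0$, we have $\Ebb\prod_j\phi_j(U_j)\le\prod_j\|\phi_j\|_{L^2[0,1)}$.
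\end{enumerate}
\end{lemma}

\subsection{Estimating the Difference of Two Mixed Strategies}
\label{sec:diff}

The \emph{quantile function} of a probability vector $\mu$ sends $U\in[0,1)$ to the first $s\in A$ with $\mu(\{s'\le s\})>U$. Since any quantile function $q$ is monotone, \eqref{eq:curve} gives
\begin{equation}
\label{eq:quantile}
\Vcal_m(f\circ q)\le G^2(1+m/n)\qquad\text{for all test functions $f$ and all $m$.}
\end{equation}

Let $a,b$ be strictly positive probability vectors, and let $q$ be the quantile function of $\mu=(a+b)/2$. For $1\le\ell\le L+1$ we define $q_\ell$ and $\rho_\ell$ separately on each interval $q^{-1}(v)$, $v\in\Ccal_\ell$. On this interval, $q_\ell$ is the increasing affine map onto $q^{-1}(\hat v)$ followed by $q$, and $\rho_\ell$ is the constant $(a(v)-b(v))/\mu(v)\in[-2,2]$. Put
\[
\Phi_f=\sum_{\ell=1}^{L+1}\rho_\ell\cdot(f\circ q-f\circ q_\ell).
\]

\begin{proposition}[Difference Estimator]
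\label{prop:diff}
If $U$ is uniform, then each $q_\ell(U)$ has law $\mu$. For every test function $f$ and every $m\le n$,
\[
\int_0^1\Phi_f=\ip f{a-b},\qquad
\Vcal_m(\Phi_f)\le C\Lambda^2G^2\Bigl(\varrho(a,b)^2+\frac mn\Bigr),\qquad
\Vcal_m(f\circ q_\ell)\le CG^2 .
\]
\end{proposition}

The error therefore shrinks with the distance between $a$ and $b$, although every point involved is an ordinary sample from their average.

\subsection{Cancelling the Sampling Noise}

The next result shows that the noise of an adaptively drawn sample can be removed, up to a small remainder, by a slight reweighting of the distributions from which it was drawn.

\begin{proposition}[Noise Cancellation]
\label{prop:cancel}
Let $D_1,\dots,D_m$, with $m\le Ln$, be random probability vectors on $A$ adapted to a filtration $(\mathcal F_j)$. Let $p_j=\Ebb[D_j\mid\mathcal F_{j-1}]$ and $\nu=\sum_jp_j$. There is a signed measure $\sigma$ of total mass zero, given explicitly in terms of $(D_j,p_j)_{j\le m}$ by \eqref{eq:sigma}, with the following property. For each $s\in A$ and each test function $f$, outside a negligible event,
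\[
|\sigma(s)|\le\frac{\nu(s)}{36L}\qquad\text{and}\qquad
\Bigl|\Bigl\langle f,\ \sum_{j=1}^m(D_j-p_j)-\sigma\Bigr\rangle\Bigr|\le C\Lambda^5\Gamma .
\]
\end{proposition}

\section{Optimal Rates in Continuous Two-Player Zero-Sum Games}
\label{sec:games}

\subsection{Repeated Play With Realized Feedback}

Let $S_1,S_2$ be compact metric spaces. Player~1 receives $u(s^1,s^2)$ and player~2 receives $-u(s^1,s^2)$. We write $u_i(s,s')$ for the payoff of player $i$ when it plays $s$ and its opponent $-i$ plays $s'$. Payoffs are extended bilinearly to signed measures.

\begin{assumption}
\label{ass:lip}
The payoff function satisfies $|u|\le1$ and is $1$-Lipschitz in each variable.
\end{assumption}

A H\"older modulus $C_\alpha r^\alpha$ with $0<\alpha\le1$ is covered by passing to the metrics $C_\alpha d^\alpha$.

In round $t$ the players simultaneously choose pure actions $s^1_t,s^2_t$. Player $i$ then observes the function $u_i(\cdot,s^{-i}_t)$ and nothing else. The players know their roles and the two spaces, but not $u$, and they randomize independently. Let $\hat x^i_t=\frac1t\sum_{\tau\le t}\delta_{s^i_\tau}$, and define
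\[
\gap(\hat x_t)=\max_{s\in S_1}u(s,\hat x^2_t)-\min_{s\in S_2}u(\hat x^1_t,s),\qquad
\Rcal^i_t=\max_{s\in S_i}\sum_{\tau\le t}\bigl(u_i(s,s^{-i}_\tau)-u_i(s^i_\tau,s^{-i}_\tau)\bigr).
\]
Then $t\gap(\hat x_t)=\Rcal^1_t+\Rcal^2_t$. The gap is weakly continuous and vanishes exactly at the Nash equilibria. By compactness, a vanishing gap implies weak convergence to the set of equilibria.

Let $M_t$ be the least $k$ with $\max_ie_k(S_i)\le1/t$. Our bounds are expressed through
\[
e_k=\min\bigl\{1,\max_ie_k(S_i)\bigr\},\qquad
\Gamma_t=\Bigl(1+\sum_{k=1}^te_k^2\Bigr)^{1/2},\qquad
\Lambda_t=\log(3tM_t).
\]
The numbers $\Gamma_t$ and $\Lambda_t$ are all that a player needs to know about the opponent's space.

\subsection{The Strategies}
\label{sec:strategy}

Play is divided into stages $L=1,2,\dots$, each of which starts afresh. In stage $L$ we set
\[
n=2^L,\qquad\Gamma=\Gamma_n,\qquad\Lambda=\Lambda_n,\qquad P=4(L+1)(3L+4),\qquad T=2P(L+1)n .
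\]
The stage lasts $T\le C\Lambda^3n$ rounds. Player $i$ fixes a $1/n$-net $A_i\subset S_i$ with at most $M_n$ points and applies Section~\ref{sec:metric} to it. Player~1 is \emph{active} in odd rounds and \emph{passive} in even rounds, and player~2 the other way round. We describe one player, omitting its index where possible.

\paragraph{Internal iterates.}
The player computes $x_1,\dots,x_n$ by \eqref{eq:DA}, with the regularizer \eqref{eq:h}, the learning rate $\eta=1/(C_1\Lambda^3\Gamma)$, and the estimated rewards $\hat g_k$ defined below. Let $X_K=\sum_{k\le K}x_k$.

For a dyadic interval $I\subset\{1,\dots,n\}$, let $k_I=\max I$, and let $a_I$ be the average of $x_k$ over $I$. Call $I$ \emph{initial} if $1\in I$. If $I$ is not initial, let $I^+$ be the last dyadic interval of length $2|I|$ that ends at or before $k_I$, and put $b_I=a_{I^+}$. If $I$ is initial, put $b_I=a_I$. Finally let
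\[
\mu_I=\tfrac12(a_I+b_I),\qquad d_I=a_I-b_I+\one_{\{I\text{ initial}\}}a_I,\qquad W_I=\{k_I,\dots,k_I+|I|-1\}.
\]
We have $k\in W_I$ exactly when $I$ is the last interval of its length to end at or before $k$. Telescoping over the lengths gives
\begin{equation}
\label{eq:telescope}
x_k=\sum_{I:\,k\in W_I}d_I .
\end{equation}

\paragraph{Active rounds.}
There is one \emph{batch} for each dyadic interval $I$. Batches are ordered by $k_I$, with ties broken in favor of shorter intervals. Let $q,q_\ell,\rho_\ell$ be the maps of Section~\ref{sec:diff} for the pair $(a_I,b_I)$. In batch $I$ the player draws a fresh balanced sequence of length $|I|$. For each of its entries $U$ in turn, it plays the following \emph{slot} of $P$ actions.
\begin{enumerate}[itemsep=0pt]
\item For $\ell=1,\dots,L+1$, let $s=q(U)$ and $s'=q_\ell(U)$. Round $\rho_\ell(U)$ to the nearest multiple of $n^{-3}$ and encode the result with $3L+3$ bits. Play $(s,s')$. Then, for each bit, play $(s,s')$ if it is $0$ and $(s',s)$ if it is $1$.
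\item Play $q'(U)$ exactly $P/2$ times, where $q'$ is the quantile function of the corrected distribution $\mu'_I$ defined next.
\end{enumerate}
The empirical distribution of the slot does not depend on the bits. It equals
\begin{equation}
\label{eq:slot}
D(U)=\frac1{4(L+1)}\sum_{\ell=1}^{L+1}\bigl(\delta_{q(U)}+\delta_{q_\ell(U)}\bigr)+\frac12\,\delta_{q'(U)} .
\end{equation}

\paragraph{Corrections.}
List the slots of the batches $J\subsetneq I$ batch by batch, sorting each batch by the value of $U$. By Lemma~\ref{lem:balanced}(i), the conditional mean of each $D(U)$, given earlier batches and earlier entries of the list, is its average over the corresponding stratum. The player knows these means. Let $\sigma_I$ be the measure of Proposition~\ref{prop:cancel} for this list. If $I',I''$ are the two halves of $I$, put
\[
\Delta_I=\sigma_I-\sigma_{I'}-\sigma_{I''},
\]
with $\sigma_I=\Delta_I=0$ if $|I|=1$. If $|\Delta_I|\le|I|\mu_I/2$ pointwise, set $\mu'_I=\mu_I-2\Delta_I/|I|$. Otherwise set $\mu'_I=\mu_I$. In both cases $\mu'_I$ is a probability vector and $\mu'_I\le2\mu_I$.

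\paragraph{Decoding.}
Suppose the opponent sends a rounded weight $\tilde\rho$ by means of the pair $(s,s')$. Player $i$ first sees $u_i(\cdot,s)$ and $u_i(\cdot,s')$. If these functions differ on $A_i$, it can read the bits that follow. If they agree, their difference is zero. In either case it can compute $\tilde\rho\,(u_i(\cdot,s)-u_i(\cdot,s'))$ on $A_i$.

Let $\widehat\Phi_I$ be the sum of these vectors over all pairs in the opponent's batch $I$. If $I$ is initial, we also add the first function observed in each slot. The estimated reward is
\[
\hat g_k=\sum_{I:\,k\in W_I}\widehat\Phi_I/|I| .
\]
It is available once the batches with $k_I=k$ are over, in time to compute $x_{k+1}$. Messages that do not have the prescribed form are read as zero.

\paragraph{Passive rounds.}
The batches with $2^r\le k_I<2^{r+1}$ form \emph{segment} $r$, for $0\le r\le L$. At the start of the stage the player draws one further balanced sequence, of length between $T/2$ and $T$. In each passive round of segment $r$, it plays the quantile function of $y_r=2^{-r}X_{2^r}$ at the next entry of this sequence.

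\paragraph{Safeguard.}
As is usual for fast dynamics \citep{DDK,SALS}, the player protects itself against an opponent who does not follow the rules. It monitors its realized regret within the stage against the actions in $A_i$. If this exceeds
\begin{equation}
\label{eq:threshold}
C_2\bigl(\sqrt{T\Lambda}+\Lambda^{10}\Gamma\bigr),
\end{equation}
it spends the rest of the stage sampling from a fresh copy of Hedge on $A_i$ with learning rate $\sqrt{\Lambda/T}$.

\subsection{An Upper Bound on the Duality Gap}

Let $V_i$ be the value to player $i$ of the finite game on $A_1\times A_2$. The \emph{exploitability} of a nonnegative measure $\nu$ on $A_i$ is
\[
\Ex_i(\nu)=\nu(A_i)V_i-\min_{s'\in A_{-i}}u_i(\nu,s').
\]
It is nonnegative, positively homogeneous and subadditive. The next two propositions concern a single stage under Assumption~\ref{ass:lip}, in which both players follow the rules above with the safeguard switched off.

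\begin{proposition}[Internal Iterates]
\label{prop:virtual}
With probability at least $1-Cn^{-4}$, we have $\Ex_i(X^i_K)\le C\Lambda^6\Gamma$ for $i=1,2$ and all $K\le n$.
\end{proposition}

\begin{proposition}[Actual Play]
\label{prop:actual}
Number the rounds from the start of the stage. With probability at least $1-Cn^{-4}$, for $i=1,2$ and all $t\le T$,
\[
\Ex_i\Bigl(\sum_{\tau\le t}\delta_{s^i_\tau}\Bigr)\le C\Lambda^{10}\Gamma,\qquad
\Bigl|\sum_{\tau\le t}u_i(s^i_\tau,s^{-i}_\tau)-tV_i\Bigr|\le C\bigl(\sqrt{T\Lambda}+\Lambda^{10}\Gamma\bigr).
\]
\end{proposition}

Summing over the stages gives our main result.

\begin{theorem}[Rate of Convergence of Empirical Play]
\label{thm:main}
Let $S_1,S_2$ be compact metric spaces, and let $u$ satisfy Assumption~\ref{ass:lip}. In each of the following cases there is a random variable $Z\ge0$ with $\Ebb Z\le C$ such that the stated bound holds for all $t\ge1$ simultaneously.
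\begin{enumerate}[label=(\roman*)]
\item If both players use the strategies of Section~\ref{sec:strategy}, then
\[
\gap(\hat x_t)\le\frac{C\Lambda_t^{11}\Gamma_t+Z}{t}.
\]
\item If player $i$ uses its strategy against an arbitrary, possibly adaptive, opponent, then
\[
\Rcal^i_t\le C\bigl(\sqrt{t\Lambda_t}+\Lambda_t^{11}\Gamma_t\bigr)+Z .
\]
\end{enumerate}
\end{theorem}

\subsection{A Matching Lower Bound}

\begin{theorem}[Lower Bound for Every Sequence of Plays]
\label{thm:lower}
Let $3\le j\le t$. There is a payoff function on $S_1\times S_2$ that satisfies Assumption~\ref{ass:lip} and for which every sequence of $t$ action pairs has
\[
\gap(\hat x_t)\ge\frac{\sqrt j}{32\,t}\,\min\{1,e_j(S_1),e_j(S_2)\}.
\]
\end{theorem}

Observe that $\Gamma_t^2\le3+(\log t)\max_{3\le j\le t}je_j^2$. Suppose that $S_1=S_2$ has at least four points and finite upper box dimension, so that $\Lambda_t=O(\log t)$. Theorems~\ref{thm:main} and~\ref{thm:lower} then identify $\Gamma_t/t$ as the minimax gap up to logarithmic factors, however irregular the space may be.

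\subsection{Explicit Rates for H\"older Payoffs}

Call a compact metric space \emph{locally $Q$-regular}, where $Q>0$, if it carries a Borel measure under which all balls of sufficiently small radius $r$ have mass between two fixed positive multiples of $r^Q$. This is the hypothesis under which \citet{BKTB} obtain explicit rates.

\begin{corollary}[Optimal Rate on $Q$-Regular Spaces]
\label{cor:holder}
Let $S_1,S_2$ be locally $Q$-regular. Consider the payoffs with $|u|\le1$ and modulus of continuity $C_\alpha r^\alpha$ in each variable, where $0<\alpha\le1$. Let $\beta=\min\{1,\frac12+\frac\alpha Q\}$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The strategies of Section~\ref{sec:strategy} achieve $\gap(\hat x_t)=O(t^{-\beta}\log^{12}t)$ almost surely. The same bound holds in expectation, uniformly in $u$.
\item Each of them has regret $O(\sqrt{t\log t})$ almost surely against any opponent. In particular, it is Hannan consistent.
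\item There is $c>0$ such that, for every $t\ge3$, some payoff in the class forces $\gap(\hat x_t)\ge ct^{-\beta}$ under all strategies.
\end{enumerate}
\end{corollary}

\section{Examples}
\label{sec:examples}

\subsection{Games on Intervals and Non-Convex Planar Domains}

The three games simulated by \citet{BKTB} have Lipschitz payoffs. Two are played on the unit interval and one on a non-convex planar domain. After rescaling the payoffs, Corollary~\ref{cor:holder} applies with $\alpha=1$ and $Q\in\{1,2\}$. It gives the rate $\widetilde O(1/t)$ in all three games, in place of $\widetilde O(1/\sqrt t)$. For Lipschitz games on the cube $[0,1]^3$, the optimal rate is $\widetilde\Theta(t^{-5/6})$.

\subsection{Finite Games}

Give each player $N\ge4$ actions at mutual distance $2$. Assumption~\ref{ass:lip} then admits every matrix with entries in $[-1,1]$, and $\Gamma_t^2=\min\{N,t+1\}$. Taking $j=\min\{N-1,t\}$ in Theorem~\ref{thm:lower}, we find that the minimax gap of empirical play is
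\[
\sqrt{\min\{N,t\}}\big/t
\]
up to powers of $\log(Nt)$. The rate $t^{-1/2}$ is thus optimal only until $t$ reaches the number of actions.

\appendix

\section{Review of Some Results From Probability and Online Learning}
\label{app:review}

A random variable $Y$ is \emph{sub-Gaussian with variance proxy $v$} if $\Ebb e^{\lambda Y}\le e^{\lambda^2v/2}$ for all $\lambda\in\Rbb$. In that case $|Y|\le\sqrt{2vx}$ with probability at least $1-2e^{-x}$. By Hoeffding's lemma, a centered variable with values in an interval of length $c$ has proxy $c^2/4$. We also use the following standard facts, valid for all $x>0$.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A:super} Let $Y_1,\dots,Y_m$ be adapted, and conditionally sub-Gaussian with predictable proxies $v_j$. For fixed $\lambda>0$, with probability at least $1-e^{-x}$, we have $\sum_jY_j\le\frac\lambda2\sum_jv_j+x/\lambda$. This is Markov's inequality for the exponential supermartingale.
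\item\label{A:freedman} \citep{Fre} Consider martingale differences bounded in absolute value by $b$, whose conditional variances sum to at most $v$. With probability at least $1-2e^{-x}$, all partial sums are at most $\sqrt{2vx}+bx$ in absolute value.
\item\label{A:hedge} \citep[Theorem~2.2]{CBL} For rewards in $[-1,1]$, the mixed strategies of Hedge on $N$ actions with learning rate $\lambda$ have regret at most $(\log N)/\lambda+\lambda t/2$ after $t$ rounds.
\end{enumerate}

\section{Proofs of the Results in the Main Part}
\label{app:proofs}

\subsubsection*{Proof of Theorem~\ref{thm:DA}}

Since $h(x_k)+h^*(\theta_k)=\ip{\theta_k}{x_k}$, every $\theta\in X^*$ satisfies
\[
\ip{\theta_k-\theta}{x-x_k}=F(x,\theta)-F(x,\theta_k)-F(x_k,\theta).
\]
Take $\theta=\theta_{k-j}$, multiply by $\kappa_j$, and sum over $j\ge1$ and $1\le k\le K$. For fixed $j$, the sum $\sum_k[F(x,\theta_{k-j})-F(x,\theta_k)]$ telescopes, and it is at most $\min\{j,K\}F(x,0)$ because $F\ge0$. Moreover $\sum_j\kappa_j\min\{j,K\}=\sum_{k\le K}1/k\le1+\log K$. By \eqref{eq:DA},
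\[
\eta\sum_{k=1}^K\ip{2g_{k-1}-g_{k-2}}{x-x_k}\le(1+\log K)(h(x)-\underline h)-\Ecal_K .
\]
Finally, $g_k-(2g_{k-1}-g_{k-2})=w_k-w_{k-1}$ and $w_0=0$. Summing $\ip{w_k-w_{k-1}}{x-x_k}$ by parts gives the last two terms of \eqref{eq:DAbound}. \qed

\subsubsection*{Proof of Lemma~\ref{lem:order}}

Test functions are $1$-Lipschitz for $\min\{d,2\}$, so we work with this metric. For $0\le\ell\le L$, choose a net of $S$ with at most $2^\ell$ points and radius at most $2\Gamma2^{-\ell/2}$. Put $\pi_{L+1}(s)=s$, and let $\pi_\ell(s)$ be the point of the $\ell$th net nearest to $\pi_{\ell+1}(s)$, with a fixed rule for ties. The partitions of $A$ into level sets of $\pi_\ell$ are nested. Summing a geometric series shows that
\[
\pi_\ell(s)=\pi_\ell(s')\quad\Longrightarrow\quad d(s,s')\le14\,\Gamma\,2^{-\ell/2}.
\]
Order $A$ so that every class of every partition is consecutive. Let $\xi$ start at $0$. Between consecutive points, let it increase by $\sum2^{-\ell}/L$, where the sum is over the $\ell\in\{1,\dots,L\}$ for which $\pi_\ell$ separates them. The total increase is at most $\sum_\ell(2^\ell-1)2^{-\ell}/L<1$.

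Given $s,s'$, let $\ell\le L$ be the largest index with $\pi_\ell(s)=\pi_\ell(s')$. If $\ell=L$, then $d(s,s')^2\le196\,\Gamma^2/n$. Otherwise $|\xi(s)-\xi(s')|\ge2^{-\ell-1}/L$, so $d(s,s')^2\le392\,L\Gamma^2|\xi(s)-\xi(s')|$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:reg}}

On $(0,\infty)$, the function $|r-r'|/(r+r')=\tanh(\frac12|\log r-\log r'|)$ is a metric, since $\tanh$ is increasing and subadditive on $[0,\infty)$. By Minkowski's inequality, $\varrho$ is a metric.

The function $h$ is lower semicontinuous and strictly convex on its domain in the simplex, so the maximizer $b=Dh^*(\theta)$ exists and is unique. It is strictly positive because the entropy has infinite slope at the boundary. Hence $\theta-\nabla h(b)$ is a constant vector, and
\[
F(a,\theta)=\mathrm{KL}(a\|b)+\sum_{\ell=1}^L2^{-\ell}\sum_{v\in\Ccal_\ell}\omega\bigl(a(v)/b(v)\bigr),\qquad\omega(r)=r-1-\log r .
\]
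Taylor's formula gives $\omega(r)\ge\frac12(r-1)^2/\max\{1,r\}^2\ge\frac12(\frac{r-1}{r+1})^2$. Together with Pinsker's inequality, this yields $\varrho(a,b)^2\le2F(a,\theta)$.

Finally, $\underline h\ge-\log|A|\ge-\Lambda$. Since $z_s(v)\ge1/(n|A|)$ and $|\Ccal_\ell|\le2^\ell$, we have $h(z_s)\le L\Lambda$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:balanced}}

We use induction on the length of the sequence. For (i), a single entry is an equal mixture of the uniform laws on the two halves of $[0,1)$. The entries in a dyadic interval of length $m\ge2$ are the images of the entries of $U'$ and $U''$ in a dyadic interval of length $m/2$. This proves the first claim, and Hoeffding's lemma gives the second.

For (ii), let $\alpha_j$ and $\beta_j$ be the $L^2$ norms of $\phi_j$ under the uniform laws on the left and right halves, so that $\|\phi_j\|_{L^2}^2=(\alpha_j^2+\beta_j^2)/2$. Condition on the coins of the last step, apply the induction hypothesis to $U'$ and $U''$, and then average over the coins. This gives the bound $\prod_j\frac12(\alpha_{2j-1}\beta_{2j}+\beta_{2j-1}\alpha_{2j})$. By Cauchy--Schwarz, the $j$th factor is at most $\|\phi_{2j-1}\|_{L^2}\|\phi_{2j}\|_{L^2}$. \qed

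\subsubsection*{Proof of Proposition~\ref{prop:diff}}

Write $\mu(f\mid v)$ for the mean of $f$ under the conditional law $\mu(\cdot\mid v)$. Given $U\in q^{-1}(v)$ with $v\in\Ccal_\ell$, the point $q(U)$ has law $\mu(\cdot\mid v)$ and $q_\ell(U)$ has law $\mu(\cdot\mid\hat v)$. Hence $q_\ell(U)$ has law $\sum_v\mu(v)\mu(\cdot\mid\hat v)=\mu$. Also, the $\ell$th term of $\Phi_f$ has integral $Y_\ell-Y_{\ell-1}$, where
\[
Y_\ell=\sum_{v\in\Ccal_\ell}(a(v)-b(v))\,\mu(f\mid v).
\]
Since $Y_0=0$ and $Y_{L+1}=\ip f{a-b}$, the identity follows.

For the variations, let $\Psi$ equal $c_v(f\circ q-f\circ q_\ell)$ on $q^{-1}(v)$, $v\in\Ccal_\ell$, for some numbers $|c_v|\le2$. On this interval both $q$ and $q_\ell$ take values in $\hat v$, so \eqref{eq:curve} gives
\begin{equation}
\label{eq:pointwise}
\Psi^2\le4c_v^2G^22^{-\ell}\qquad\text{on }q^{-1}(v).
\end{equation}
For $\ell=L+1$, this already shows $\Vcal_m(\Psi)\le32G^2m/n$.

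Now let $\ell\le L$. On a stratum contained in some $q^{-1}(v)$, \eqref{eq:curve} gives
\[
\osc(\Psi)^2\le2c_v^2G^2\bigl(\osc(\xi\circ q)+\osc(\xi\circ q_\ell)+2/n\bigr).
\]
On $q^{-1}(v)$ the functions $\xi\circ q$ and $\xi\circ q_\ell$ are monotone, with ranges of length at most $2^{-\ell}$ and $2^{1-\ell}$. So these strata contribute at most $6G^22^{-\ell}\sum_vc_v^2+16G^2m/n$. Each $q^{-1}(v)$ meets at most two of the remaining strata, which by \eqref{eq:pointwise} contribute at most $32G^22^{-\ell}\sum_vc_v^2$. Therefore
\[
\Vcal_m(\Psi)\le38\,G^2\Bigl(2^{-\ell}\sum_{v\in\Ccal_\ell}c_v^2+\frac mn\Bigr).
\]
Note that $\Vcal_m^{1/2}$ is a seminorm. Taking $c_v=2\frac{a(v)-b(v)}{a(v)+b(v)}$ and applying Cauchy--Schwarz over the $L+1$ levels bounds $\Vcal_m(\Phi_f)$. Taking $c_v=1$ and using \eqref{eq:quantile} bounds $\Vcal_m(f\circ q_\ell)$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:cancel}}

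Let $\nu_j=p_1+\dots+p_j$ and $\Theta=\lceil C_0\Lambda^5\rceil$. For $j\ge\Theta$, let $v_j(s)$ be the deepest cell of level at most $L$ that contains $s$ and has $\nu_j$-mass at least $\Theta$. It exists because $\nu_j(A)=j$. Both $\nu_j$ and $v_j$ are predictable. Define
\begin{equation}
\label{eq:sigma}
\sigma=\sum_{j=\Theta}^m\ \sum_{s'\in A}\bigl(D_j(s')-p_j(s')\bigr)\,\nu_j\bigl(\,\cdot\mid v_j(s')\bigr).
\end{equation}
This measure has total mass zero.

Fix $s$, and let $\psi_j(s')=\one_{\{s\in v_j(s')\}}/\nu_j(v_j(s'))\in[0,1/\Theta]$. Then $\sigma(s)=\sum_{j\ge\Theta}\nu_j(s)\ip{\psi_j}{D_j-p_j}$. Summing over the $L+1$ cells $v\ni s$ of level at most $L$, we get
\[
\sum_{j\ge\Theta}\ip{\psi_j}{p_j}\le\sum_{v\ni s}\ \sum_{j:\,\nu_j(v)\ge\Theta}\frac{p_j(v)}{\nu_j(v)}\le(L+1)(1+\log m)\le4\Lambda^2 .
\]
Here the first term of each inner sum is at most $1$, and each later term is at most $\log(\nu_j(v)/\nu_{j-1}(v))$. Thus the martingale differences $\ip{\psi_j}{D_j-p_j}$ are bounded by $1/\Theta$, and their conditional variances sum to at most $4\Lambda^2/\Theta$. By \ref{A:freedman} with $x=10\Lambda$ and $C_0$ large, all their partial sums are at most $1/(72L)$ in absolute value, outside a negligible event. Since $\nu_j(s)$ increases to $\nu(s)$, summation by parts gives $|\sigma(s)|\le\nu(s)/(36L)$.

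Next, let $f_j(s')=f(s')-\nu_j(f\mid v_j(s'))$. Then
\[
\Bigl\langle f,\sum_j(D_j-p_j)-\sigma\Bigr\rangle=\sum_{j<\Theta}\ip f{D_j-p_j}+\sum_{j\ge\Theta}\ip{f_j}{D_j-p_j}.
\]
The first sum is at most $2\Theta$ in absolute value. The second is a martingale with increments bounded by $4$. If $v_j(s')$ has level $\ell$, then $f_j(s')^2\le2G^22^{-\ell}$ by \eqref{eq:curve}. If moreover $\ell<L$, then the cell of level $\ell+1$ containing $s'$ has $\nu_j$-mass below $\Theta$. So the conditional variances sum to at most
\[
\sum_{j\ge\Theta}\ip{f_j^2}{p_j}\le\frac{2G^2m}n+\sum_{\ell=1}^L4G^22^{-\ell}\sum_{v\in\Ccal_\ell}\ \sum_{j:\,\nu_j(v)<\Theta}p_j(v)\le6G^2L\Theta\le C\Lambda^7\Gamma^2 .
\]
A second application of \ref{A:freedman} completes the proof. \qed

\subsubsection*{Proof of Proposition~\ref{prop:virtual}}

In this proof and the next we discard at most $Cn^2M_n$ negligible events. Their union has probability at most $Cn^{-4}$.

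Fix $K\le n$. Sums over $I$ range over the dyadic intervals with $k_I\le K$. Let $W'_I=W_I\cap\{1,\dots,K\}$, and put
\[
\Ecal=1+\Ecal^1_K+\Ecal^2_K,\qquad
\varepsilon_I=\varrho(a^1_I,b^1_I)^2+\varrho(a^2_I,b^2_I)^2+\frac{|I|}n+\one_{\{I\text{ initial}\}} .
\]
Note that $\varepsilon_I$ is determined before batch $I$ begins.

\emph{Step 1: Movement of the iterates.}
Fix a player and an interval $I$ of length $m$. Let $B_I=\{k_I-4m+1,\dots,k_I-3m\}$, which may contain nonpositive indices. Define
\[
\psi_I=\frac1{m^2}\sum_{j\in B_I}\ \sum_{\substack{k_I-3m<k<k_I+m\\1\le k\le K}}F(x_k,\theta_j).
\]
In this sum $0<k-j<5m$, so $\kappa_{k-j}\ge1/(25m^2)$. The sets $B_I$ for intervals of equal length are disjoint. Hence $\sum_I\psi_I\le25(L+1)\Ecal_K$.

By Lemma~\ref{lem:reg} and the triangle inequality through $x_j$, all strictly positive probability vectors $a,b$ satisfy
\[
\varrho(a,b)^2\le\frac4m\sum_{j\in B_I}\bigl(F(a,\theta_j)+F(b,\theta_j)\bigr).
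\]
The sets $I$, $I^+$ and $W'_I$ lie in the range of $k$ that defines $\psi_I$. By convexity of $F(\cdot,\theta_j)$, both $\varrho(a_I,b_I)^2$ and $\frac1m\sum_{k\in W'_I}\varrho(x_k,a_I)^2$ are at most $8\psi_I$. Using also $\kappa_1=1/2$, we obtain for each player
\begin{equation}
\label{eq:movement}
\sum_I\varepsilon_I\le C\Lambda\Ecal,\qquad
\sum_I\frac1{|I|}\sum_{k\in W'_I}\|x_k-a_I\|_1^2\le C\Lambda\Ecal,\qquad
\sum_{k=1}^{K-1}\|x_{k+1}-x_k\|_1^2\le4\Ecal .
\end{equation}

\emph{Step 2: Estimation errors.}
Fix player $i$, and let $g_k=u_i(\cdot,x^{-i}_k)$ be its true reward on $A_i$. Let $\zeta_I$ be the vector $\widehat\Phi_I$ computed with unrounded weights, minus $|I|\,u_i(\cdot,d^{-i}_I)$. By \eqref{eq:telescope},
\begin{equation}
\label{eq:error}
\hat g_k-g_k=\sum_{I:\,k\in W_I}\frac{\zeta_I}{|I|}+r_k,\qquad\|r_k\|_\infty\le\frac{2(L+1)^2}{n^3}\le\frac2n .
\end{equation}
Let $y$ be a signed measure on $A_i$ with $\|y\|_1\le1$, determined before batch $I$. Then $u_i(y,\cdot)$ is a test function on $S_{-i}$. By Lemma~\ref{lem:balanced}(i), Proposition~\ref{prop:diff} and, for initial intervals, \eqref{eq:quantile}, the variable $\ip{\zeta_I}y$ is conditionally sub-Gaussian with proxy $C\Lambda^3\Gamma^2\varepsilon_I$.

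We apply this with $y=\delta_s$, and also with $y=(a_I-z_s)/2$ in \ref{A:super}, taking $\lambda=1/(\Lambda\Gamma)$. Outside negligible events, for all $I$, $K$ and $s\in A_i$,
\begin{equation}
\label{eq:noise}
\|\zeta_I\|_\infty^2\le C\Lambda^4\Gamma^2\varepsilon_I,\qquad
\sum_I\frac{|W'_I|}{|I|}\ip{\zeta_I}{a_I-z_s}\le C\Lambda^2\Gamma\Bigl(1+\sum_I\varepsilon_I\Bigr).
\end{equation}

\emph{Step 3: The regret bound.}
By \eqref{eq:error},
\[
\sum_{k=1}^K\ip{g_k-\hat g_k}{z_s-x_k}\le4+\sum_I\frac{|W'_I|}{|I|}\ip{\zeta_I}{a_I-z_s}
+\sum_I\frac1{|I|}\sum_{k\in W'_I}\|\zeta_I\|_\infty\|x_k-a_I\|_1 .
\]
By \eqref{eq:movement}, \eqref{eq:noise} and Cauchy--Schwarz, the right side is at most $C\Lambda^3\Gamma\Ecal$.

Each $k$ lies in at most $L+1$ of the windows $W_I$, so
\[
\sum_{k=1}^K\|\hat g_k-g_k\|_\infty^2\le C+C\Lambda\sum_I\|\zeta_I\|_\infty^2\le C\Lambda^6\Gamma^2\Ecal .
\]
Also $\|g_1\|_\infty\le1$ and $\|g_k-g_{k-1}\|_\infty\le\|x^{-i}_k-x^{-i}_{k-1}\|_1$ for $k\ge2$. Hence $w_k=\hat g_k-\hat g_{k-1}$ satisfies $\sum_{k\le K}\|w_k\|_\infty^2\le C\Lambda^6\Gamma^2\Ecal$.

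Now apply Theorem~\ref{thm:DA} to the rewards $\hat g_k$ and the comparator $z_s$. By \eqref{eq:movement} and Cauchy--Schwarz, the last two terms of \eqref{eq:DAbound} are at most $C\Lambda^3\Gamma\Ecal$. Adding the bounds of the two players and using Lemma~\ref{lem:reg}, we get for all $s^1\in A_1$ and $s^2\in A_2$
\[
\sum_{i=1,2}\sum_{k=1}^K\ip{g^i_k}{z_{s^i}-x^i_k}\le\frac{C\Lambda^3-\Ecal}\eta+C_1\Lambda^3\Gamma\Ecal .
\]
No constant so far depends on $\eta$, and this inequality fixes $C_1$. With $1/\eta=C_1\Lambda^3\Gamma$ the terms in $\Ecal$ cancel, which leaves $C\Lambda^6\Gamma$.

Since the game is zero-sum, $\sum_i\ip{g^i_k}{x^i_k}=0$. Replacing $z_s$ by $\delta_s$ costs at most $2$ per player. Maximizing over $s^1$ and $s^2$ therefore gives $\Ex_1(X^1_K)+\Ex_2(X^2_K)\le C\Lambda^6\Gamma$. Both terms are nonnegative. \qed

\subsubsection*{Proof of Proposition~\ref{prop:actual}}

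We work on the event of Proposition~\ref{prop:virtual} and fix player $i$. For a signed measure $\nu$ on $A_i$, let $\|\nu\|_u=\max_{s'\in A_{-i}}|u_i(\nu,s')|$. If $\nu,\nu'$ are nonnegative and have equal mass, then $|\Ex_i(\nu)-\Ex_i(\nu')|\le\|\nu-\nu'\|_u$. Writing $Y_J=\sum_{k\in J}x_k$, we have
\begin{equation}
\label{eq:usage}
|J|\mu_J=\tfrac12Y_J+\tfrac14Y_{J^+}\quad\text{if $J$ is not initial},\qquad|J|\mu_J=Y_J\quad\text{if $J$ is initial}.
\end{equation}

\emph{Step 1: All corrections are applied.}
By \eqref{eq:slot} and Proposition~\ref{prop:diff}, the conditional means of the slots in batch $J$ sum to $|J|(\mu_J+\mu'_J)/2\le\frac32|J|\mu_J$. Let $\nu_I$ be the total of these means over $J\subsetneq I$.

These intervals $J$ have at most $L$ different lengths. For each length, \eqref{eq:usage} gives any $x_k$ a total coefficient of at most $3/2$. Every index $k$ that occurs lies in $I$ or in the preceding interval of the same length, and the latter, if it exists, is contained in $I^+$. So each such $x_k$ has coefficient at least $1/4$ in $|I|\mu_I$. It follows that $\nu_I\le9L|I|\mu_I$.

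Since $\nu_{I'}+\nu_{I''}\le\nu_I$, Proposition~\ref{prop:cancel} gives $|\Delta_I|\le2\nu_I/(36L)\le|I|\mu_I/2$ for all $I$, outside negligible events. The conditional means in batch $I$ then sum to $|I|\mu_I-\Delta_I$.

\emph{Step 2: Active plays.}
For $\lambda|I|\in\{0,\dots,|I|\}$, let $N^\lambda_I$ be the sum of $D(U)$ over the first $\lambda|I|$ slots played in batch $I$, minus $\lambda|I|(\mu_I+\mu'_I)/2$. Put
\[
N_I=N^1_I,\qquad E_I=\sum_{J\subsetneq I}N_J-\sigma_I .
\]
For a test function $f$, the map $U\mapsto\ip f{D(U)}$ has $\Vcal_m\le CG^2$ for all $m\le n$, by \eqref{eq:quantile}, \eqref{eq:slot} and Proposition~\ref{prop:diff}. A prefix of a batch is a union of at most $L+1$ dyadic intervals of slots. By Lemma~\ref{lem:balanced}(i) and Proposition~\ref{prop:cancel}, outside negligible events,
\[
\|N^\lambda_I\|_u\le C\Lambda^2\Gamma,\qquad\|E_I\|_u\le C\Lambda^5\Gamma\qquad\text{for all $I$ and $\lambda$.}
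\]

Consider the moment at which a fraction $\lambda$ of the slots of batch $I$ is complete. We compare the sum of all completed slots with the measure
\[
\Pi=\sum_{J\text{ before }I}|J|\mu_J+\lambda|I|\mu_I .
\]
A completed batch $J$ contributes $N_J-\Delta_J$ to the difference. The $\Delta_J$ telescope, so the batches $J\subseteq J_0$ of a dyadic interval $J_0$ together contribute $E_{J_0}+N_{J_0}$.

A batch that precedes $I$ lies either strictly inside $I$ or in one of at most $L$ maximal dyadic intervals that partition $\{1,\dots,\min I-1\}$. Those inside $I$, together with the completed part of batch $I$, contribute
\[
\lambda E_I+(1-\lambda)(E_{I'}+N_{I'}+E_{I''}+N_{I''})+N^\lambda_I ,
\]
where only the last term is present if $|I|=1$. Hence the difference from $\Pi$ has seminorm at most $C\Lambda^6\Gamma$.

We claim that $\Pi$ is a nonnegative combination of $X_1,\dots,X_n$ with coefficients summing to at most $\frac32(L+1)$. Fix a length $m$ and use \eqref{eq:usage}, with $X_0=0$. The intervals $J$ of length $m$ occur from left to right, so the terms $\frac12Y_J$ add up to half of a convex combination of two of the $X_K$. The same holds for the terms $\frac14Y_{J^+}$, because $J^+$ runs through the intervals of length $2m$ from left to right, taking each twice. The initial interval adds a further multiple of $X_m$, with coefficient at most $\frac12$. This proves the claim.

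Thus $\Ex_i(\Pi)\le C\Lambda^7\Gamma$. A slot consists of $P\le C\Lambda^2$ plays, and an unfinished slot adds at most $2P$ to the exploitability. Therefore, at all times,
\begin{equation}
\label{eq:active}
\Ex_i(\text{counting measure of the active plays so far})\le C\Lambda^9\Gamma .
\end{equation}

\emph{Step 3: Passive plays.}
The passive plays influence neither the iterates nor the active plays. We condition on all randomness used in active rounds, which leaves the two passive sequences balanced.

Let $\gamma_r=\Ex_i(y_r)\le C\Lambda^6\Gamma2^{-r}$. In segments $0,\dots,r$ a player has at most $t_r=P(L+1)2^{r+1}$ passive rounds and equally many active ones. Note that $t_r\gamma_r\le C\Lambda^9\Gamma$.

The passive plays up to any given time split into at most $C\Lambda^2$ dyadic intervals of the balanced sequence, each inside one segment. Consider such an interval, of length $m\le T$, in segment $r$. By \eqref{eq:quantile} and Lemma~\ref{lem:balanced}(i), outside negligible events its counting measure is within $CG\sqrt{\Lambda(1+T/n)}\le C\Lambda^3\Gamma$ of $my_r$ in the seminorm $\|\cdot\|_u$. So the passive plays have exploitability at most $\sum_rt_r\gamma_r+C\Lambda^5\Gamma\le C\Lambda^{10}\Gamma$. Together with \eqref{eq:active}, this proves the first bound.

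\emph{Step 4: Realized payoffs.}
Keep the same conditioning, and consider the rounds $\tau\le t$ in which player $i$ is passive. In segment $r$, its payoff in such a round is a fixed function of one entry of its balanced sequence, with mean $u_i(y_r,s^{-i}_\tau)$. Apply Lemma~\ref{lem:balanced}(ii) to the exponentials of the centered payoffs. By Hoeffding's lemma, their sum is sub-Gaussian with proxy $2T$. Outside a negligible event it is at most $C\sqrt{T\Lambda}$ in absolute value.

To bound the means, write
\[
u_i(y_r,s')-V_i=\phi_r(s')-\gamma_r ,
\]
where $\phi_r\ge0$ on $A_{-i}$ by the definition of $\gamma_r$. Let $\nu$ count the opponent's active plays in segments $0,\dots,r$. Over any set of the rounds under consideration in segment $r$,
\[
0\le\sum_\tau\phi_r(s^{-i}_\tau)\le\ip{\phi_r}\nu\le\Ex_{-i}(\nu)+t_r\gamma_r\le C\Lambda^9\Gamma ,
\]
by \eqref{eq:active} for the opponent. Summing over $r$, we find that $u_i(s^i_\tau,s^{-i}_\tau)-V_i$ adds up to at most $C(\sqrt{T\Lambda}+\Lambda^{10}\Gamma)$ in absolute value over the passive rounds of player $i$. In every other round the opponent is passive. Since $u_{-i}-V_{-i}=-(u_i-V_i)$, the same bound holds for those rounds. \qed

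\subsubsection*{Proof of Theorem~\ref{thm:main}}

Consider a single stage. Replacing $A_i$ by $S_i$ increases the regret within it by at most $T/n\le C\Lambda^3$.

In case (i), first run the stage without safeguards. After $t$ rounds, the regret of player $i$ against $A_i$ equals
\[
\Ex_{-i}\Bigl(\sum_{\tau\le t}\delta_{s^{-i}_\tau}\Bigr)+tV_i-\sum_{\tau\le t}u_i(s^i_\tau,s^{-i}_\tau).
\]
On the event of Proposition~\ref{prop:actual}, this stays below \eqref{eq:threshold} if $C_2$ is large enough. On that event the safeguards are therefore never triggered, and play with and without them coincides. The sum of the two regrets within the stage is then at most $C\Lambda^{10}\Gamma$ at all times.

In case (ii), the regret against $A_i$ before the switch exceeds \eqref{eq:threshold} by at most $2$. By \ref{A:hedge} and \ref{A:freedman}, the regret after the switch is at most $C\sqrt{T\Lambda}$ at all times, outside a negligible event.

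In either case, say that stage $L$ \emph{fails} if the respective bound is violated. This has probability at most $C2^{-4L}$. Let $T_L$ be the length of the stage, and put
\[
Z=\sum_L4T_L\one_{\{\text{stage $L$ fails}\}} .
\]
Then $\Ebb Z\le C$. Regret is subadditive over stages, and the failed stages contribute at most $Z$.

The first stage has constant length. If round $t$ lies in stage $L\ge2$, then $2^L\le T_{L-1}<t$ and $T_L\le Ct$. So there have been at most $2\Lambda_t$ stages, each with $\Lambda\le\Lambda_t$ and $\Gamma\le\Gamma_t$. The stage lengths at least double, so their square roots sum to at most $C\sqrt t$. Adding the bounds for the stages proves both claims. \qed

\subsubsection*{Proof of Theorem~\ref{thm:lower}}

We adapt the classical Hadamard lower bound of discrepancy theory \citep[see][]{Spe}. Let $\varepsilon=\min\{1,e_j(S_1),e_j(S_2)\}$, which we may assume is positive. Let $k\ge2$ be the power of two with $2k-1\le j<4k-1$, so that $j/4<k\le t$.

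Choosing farthest points greedily gives $j+1\ge2k$ points at mutual distance at least $\varepsilon$ in each space. Select $k$ of them, $s_1,\dots,s_k$, in $S_1$. Select $2k$ of them in $S_2$, and label them $s'_{l,\omega}$ with $1\le l\le k$ and $\omega=\pm1$.

Let $p_r=1/(2t)$ for $r<k$ and $p_k=1-(k-1)/(2t)$. Since $k$ is even, every $tp_r$ lies in $\mathbb Z+\frac12$. Let $H$ be a $k\times k$ Hadamard matrix, and define
\[
f_r(s')=\frac\varepsilon8\sum_{l,\omega}\omega\,\bigl(H_{rl}-(H^\top p)_l\bigr)\Bigl(1-\frac{2d(s',s'_{l,\omega})}\varepsilon\Bigr)_+ .
\]
At each $s'$ at most one term is nonzero, and each term is $\frac12$-Lipschitz. Hence $f_r$ is $1$-Lipschitz and $|f_r|\le\varepsilon/4$. Moreover $\sum_rp_rf_r=0$. The payoff
\[
u(s,s')=\max\Bigl\{-\frac\varepsilon4,\ \max_r\bigl(f_r(s')-d(s,s_r)\bigr)\Bigr\}
\]
satisfies Assumption~\ref{ass:lip}.

Since $u(s_r,\cdot)\ge f_r$, the mixture $p$ guarantees player~1 a payoff of zero. Thus $\max_su(s,\hat x^2_t)\ge0$.

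If $s_r$ is a selected point nearest to $s$, then all other selected points are at distance at least $\varepsilon/2$ from $s$, so $u(s,\cdot)\le f_r$. Move each play of player~1 to a nearest selected point, and let $x$ be the resulting empirical distribution. Then $tx$ is an integer vector, so $|x_r-p_r|\ge1/(2t)$ for every $r$. Using $HH^\top=kI$, we conclude that
\[
-\min_{s'}u(\hat x^1_t,s')\ge\frac\varepsilon8\,\|H^\top(x-p)\|_\infty\ge\frac\varepsilon8\,\|x-p\|_2\ge\frac{\varepsilon\sqrt k}{16\,t}\ge\frac{\varepsilon\sqrt j}{32\,t}.
\]
This is the claimed bound on the gap. \qed

\subsubsection*{Proof of Corollary~\ref{cor:holder}}

By compactness and local regularity, each space has finite positive measure. For small $r$, comparing measures shows that an $r$-separated set has $O(r^{-Q})$ points and that a cover by balls of radius $r$ needs $\Omega(r^{-Q})$ balls. In the metric $C_\alpha d^\alpha$, the radii $e_k(S_i)$ are therefore of order $k^{-\alpha/Q}$.

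It follows that $\Lambda_t=O(\log t)$ and $\Gamma_t=O(t^{1-\beta}\sqrt{\log t})$. Since $\beta>1/2$, we also have $\Lambda_t^{11}\Gamma_t=o(\sqrt t)$. Parts (i) and (ii) now follow from Theorem~\ref{thm:main}. For (iii), apply Theorem~\ref{thm:lower} with $j=t$ if $Q\ge2\alpha$, and with $j=3$ otherwise. \qed

\end{document}
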